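# Does Flatness Generalize?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flatness is usually measured on the same data that was used to fit the model. Under the cross-entropy loss, an overfitted model can look far flatter on that data than on new data. Shoham, Mor-Yosef and Avron observed that the soft rank of the Fisher information nevertheless seems to survive overfitting. We ask which flatness measures do so, and why. For linearized softmax networks trained with weight decay, we prove that the soft ranks of an information matrix on the training set and on a held-out set bound each other, up to a logarithmic factor times the number of classes. For two classes, this matrix is exactly the Fisher information plus the gradient covariance. The result holds for every distribution with bounded Jacobians, in every dimension, and for arbitrarily small weight decay. More generally, we determine the worst-case discrepancy of every concave trace function up to such factors. The same argument bounds the test error by the training soft rank, without calibration or asymptotics. Both conclusions can fail at global minimizers of ReLU networks with one hidden layer.

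## 1 Introduction

Many explanations of generalization in deep learning rest on a spectral measure of the curvature at a minimum. Shoham et al. (2025) recently argued that the right measure is the *soft rank*
$$
\operatorname{rank}_\lambda(F)=\operatorname{Tr}\big(F(F+\lambda I)^{-1}\big),
$$
where $F$ is the Fisher information and $\lambda$ is the weight decay. Their theory is asymptotic and concerns the population matrix at the population minimizer. To use it, one must evaluate $F$ on the training set at the fitted parameters.

There is a good reason to distrust this substitution. In classification, each sample enters $F$ with a weight that is exponentially small in its margin. Training increases the margins of the training samples, so these weights are the very quantities that overfit. Shoham et al. show that the other factor in their estimate, the ratio of error to uncertainty, is ruined in this way. Yet in their experiments the soft rank behaves similarly on training and test data (their Section 5.2). They leave this unexplained.

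Does flatness itself generalize? We show that for linearized networks it does, provided that the measure essentially stops growing once an eigenvalue exceeds the weight decay.

Let $n$ be the sample size, $K$ the number of classes, and $R$ a bound on the Jacobian. We compare an information matrix $G$ on the training set $S$ and on a held-out set $S'$ of the same size. For $K=2$ we have $G=F+C$, where $C$ is the gradient covariance. The regime of interest is $\beta:=R^2/(n\lambda)\gg1$, where a single sample can decide its own prediction. Our results are as follows.

- **The soft rank generalizes, in both directions.** With high probability, $1+\operatorname{rank}_\lambda(G_S)$ and $1+\operatorname{rank}_\lambda(G_{S'})$ agree up to $K$ times a logarithmic factor (Corollary 4.2). No condition ties $n$ to $\lambda$ or to the dimension.

- **All concave measures can be classified.** Consider the measure $\sum_i h(\lambda_i(G))$ with $h$ concave and nondecreasing. Up to the same kind of factor, its worst-case ratio between $S$ and $S'$ is $\rho(h)=\max\{1,h(R^2/n)/h(\lambda)\}$ (Corollary 4.2, Proposition 4.3 and Table 1). In particular, the weight decay is essentially the largest threshold at which a soft rank is guaranteed to generalize.

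- **The training soft rank bounds the test error.** The bound is of order $(1+\operatorname{rank}_\lambda(G_S))/n$ times a logarithm, plus the fraction of training samples with a small margin (Theorem 5.1).

- **The scope is limited for a reason.** With three classes, $G$ cannot in general be replaced by $F+C$. For ReLU networks that are not linearized, the results fail even at global minimizers (Section 6).

| Flatness measure | Order of $\rho(h)$ for $\beta\ge1$ |
|---|---|
| $\operatorname{rank}_t(G)$, $t\le\lambda$ | $1$ |
| $\log\det(I+G/\lambda)$ | $\log(1+\beta)$ |
| $\operatorname{rank}_t(G)$, $t>\lambda$ | $\min\{\beta,t/\lambda\}$ |
| $\operatorname{Tr}(G^q)$, $0<q\le1$ | $\beta^q$ |

*Table 1: Worst-case discrepancy between training and held-out data, up to logarithmic factors.*

These results may appear to conflict with the conclusion of Shoham et al. that the generalization gap cannot be estimated under overfitting. That conclusion concerns the unbounded log loss, which depends on how confident the mistakes are. Our bound controls how frequent they are.

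The results also cannot follow from uniform convergence. Scaling up any linear classifier that separates the training set drives $G_S$ to zero and leaves its test error unchanged. We therefore have to use the optimality of the fitted parameters, which we do through a sequential form of sample compression.

### 1.1 Additional Related Work

For linear least squares, the Fisher information does not depend on the fit. Its empirical and population soft ranks can then be compared by matrix concentration (Rudi et al., 2015).

For logistic and softmax regression, the closest results use self-concordance (Bach, 2010; Marteau-Ferey et al., 2019). They localize the minimizer in a region where the Hessian is nearly constant, and bound the excess risk by a population effective dimension $\mathrm{df}_\lambda$. As summarized in Theorem 1 of the latter paper, this requires $n\gtrsim R^2\mathrm{df}_\lambda/\lambda$, that is, $\beta\lesssim1/\mathrm{df}_\lambda$. We know of no earlier distribution-free comparison of training and held-out curvature for cross-entropy when $\beta\gg1$.

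Kharel et al. (2026) bound the expected gap of nonlinear least squares, in fixed design, by an effective dimension at the trained model. Li and Xu (2026) give uniform bounds for deep networks through the effective dimension of learned features. Neither quantity carries the confidence weights that cause the difficulty here.

The optimal uniform margin bound for halfspaces is due to Larsen and Schalburg (2025), and we compare with it in Section 5. The dual variables of kernel classifiers appear in the leave-one-out bounds of Jaakkola and Haussler (1999) and Vapnik and Chapelle (2000).

Our proof builds on the double sample of Vapnik and Chervonenkis (1971) and on sample compression (Littlestone and Warmuth, 1986; Hanneke and Kontorovich, 2021). It also uses volume sampling (Deshpande et al., 2006), Maurey's empirical method (Pisier, 1981), and covering by perceptron updates (Zhang, 2002).

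## 2 Preliminaries

Throughout, $n\ge2$, and $O(\cdot)$ and $\lesssim$ hide absolute constants only.

### 2.1 Linearized Networks with Weight Decay

Samples $z=(x,y)$ are i.i.d., and $y$ is one of the standard basis vectors $b_1,\dots,b_K$ of $\mathbb R^K$. The logits are
$$
\mathcal N_\theta(x)=\mathcal N_0(x)+J(x)\theta,\qquad \theta\in\mathbb R^d,\qquad \|J(x)\|_2\le R,
$$
where $\mathcal N_0$ and $J$ are arbitrary but fixed before sampling. This covers softmax regression, the training of a last layer, and any network linearized at an initialization or at pretrained weights. Let $\Pi=I-\mathbf 1\mathbf 1^T/K$. The softmax ignores common shifts of the logits, so we assume that $\Pi J=J$.

The cost is $c(y,\mathcal N)=\log\sum_ke^{\mathcal N_k}-y^T\mathcal N$. We draw $z_1,\dots,z_{2n}$ and split the indices uniformly at random into sets $S$ and $S'$ of size $n$. The fitted parameters are
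$$
\hat\theta=\arg\min_\theta\ \frac1n\sum_{i\in S}c(y_i,\mathcal N_\theta(x_i))+\frac\lambda2\|\theta\|^2 .
$$

For every $i\le2n$, write $J_i=J(x_i)$ and $N_i=\mathcal N_{\hat\theta}(x_i)$, and let $\hat y_i$ be the softmax of $N_i$. Put
$$
e_i=\hat y_i-y_i,\qquad \Sigma_i=\operatorname{diag}(\hat y_i)-\hat y_i\hat y_i^T,\qquad p_i=1-y_i^T\hat y_i .
$$
Thus $p_i$ is the probability given to the wrong classes, and $\|e_i\|_1=2p_i$. We will use the identities
$$
e_i=\sum_{k:\,b_k\ne y_i}\hat y_{ik}(b_k-y_i),\qquad\quad n\lambda\hat\theta=-\sum_{i\in S}J_i^Te_i . \tag{1}
$$

Let $\bar p=\frac1n\sum_{i\in S}p_i$. This is at most $1$, and at most the unregularized training loss $\hat L$. For $\gamma>0$, the logarithmic factor in our bounds is
$$
\omega_\gamma=\log\Big(nK\Big(1+\frac{R^2\bar p}{\gamma\lambda}\Big)\Big).
$$

### 2.2 Concave Flatness Measures

A *concave flatness measure* is a nonzero, continuous, concave, nondecreasing function $h:[0,\infty)\to[0,\infty)$ with $h(0)=0$. It acts on a positive semidefinite matrix by $h(X)=\sum_ih(\lambda_i(X))$. The choice $h(x)=x/(x+t)$ gives $\operatorname{rank}_t$.

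Such trace functions are monotone in the semidefinite order. For positive semidefinite $X,Y$ and complementary orthogonal projections $P,Q$, they satisfy the classical inequalities
$$
h(X)\le h(PXP)+h(QXQ),\qquad h(X+Y)\le h(X)+h(Y). \tag{2}
$$
Proofs are given in Section 6 of Shoham et al. (2025).

### 2.3 Information Matrices

For $A\in\{S,S'\}$, define
$$
F_A=\frac1n\sum_{i\in A}J_i^T\Sigma_iJ_i,\qquad C_A=\frac1n\sum_{i\in A}J_i^Te_ie_i^TJ_i,\qquad G_A=\frac2n\sum_{i\in A}p_iJ_i^TJ_i .
$$
The weight $2p_i=\|e_i\|^2+\operatorname{Tr}\Sigma_i$ is the sum of the squared error and the uncertainty of sample $i$. The next proposition translates statements about $G$ into statements about $F$ and $C$.

**Proposition 2.1.**

1. *We have $F_A+C_A\preceq G_A$, with equality if $K=2$.*
2. *If only a last layer is trained, that is, $J(x)=\Pi\otimes\phi(x)^T$, then $h(G_A)\le(K-1)\,h(F_A+C_A)$ for every concave flatness measure $h$.*
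3. *If $p_i\le1/2$ for all $i\in A$, then $F_A+C_A\preceq2F_A$.*

*Proof.* The matrix $\Omega_i=\Sigma_i+e_ie_i^T$ equals $\sum_k\hat y_{ik}(b_k-y_i)(b_k-y_i)^T$. It has trace $2p_i$ and annihilates $\mathbf 1$. Hence $\Omega_i\preceq2p_i\Pi$, with equality if $K=2$. This proves the first claim.

For the second, $F_A+C_A=\frac1n\sum_i\Omega_i\otimes\phi_i\phi_i^T$ and $G_A=\Pi\otimes X$, where $X=\frac1n\sum_i\operatorname{Tr}(\Omega_i)\phi_i\phi_i^T$. By Nielsen and Kempe (2001), the spectrum of a sum of Kronecker products of positive semidefinite matrices is majorized by the spectrum of its partial trace, padded with zeros. Here the partial trace is $X$, so concavity gives $h(X)\le h(F_A+C_A)$. Finally, $h(G_A)=(K-1)h(X)$.

For the third, (1) and Cauchy–Schwarz give $e_ie_i^T\preceq p_i\Omega_i$. Hence $\Sigma_i\succeq(1-p_i)\Omega_i$. ∎

In particular, a binary classifier with no training errors satisfies $F_S\preceq G_S\preceq2F_S$.

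## 3 Trained On or Held Out? Describing a Flat Minimum Sequentially

In this section $z_1,\dots,z_{2n}$ are fixed and only the split is random. We show that, given a short message, one can predict the logits of every sample before learning whether it was trained on.

**Definition 3.1.** A *decoder* consists of an ordering of $\{1,\dots,2n\}$ and, for each $j$, a prediction $\tilde N_j\in\mathbb R^K$ that is a function of the bits $\mathbb 1\{i\in S\}$ for the indices $i$ preceding $j$. It is *$\gamma$-accurate* on a split if $\|\tilde N_j-N_j\|_\infty\le\gamma/4$ for all $j$.

Let
$$
r_\gamma=\min\{\operatorname{rank}_{\gamma\lambda}(G_S),\ \operatorname{rank}_{\gamma\lambda}(G_{S'})\}.
$$
The minimum is what makes our results two-sided: flatness on either half is enough.

**Theorem 3.2.** *Let $\gamma>0$ and $T\ge1$, and let $1\le r\le nK$ be an integer. There is a family $\mathcal D_{r,T}$ of decoders with $\log|\mathcal D_{r,T}|\lesssim r\log(nKT)$ that has the following property. On every split with $r_\gamma\le r$ and $R^2\bar p\le T\gamma\lambda$, some member of the family is $\gamma$-accurate.*

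The message specifies $\hat\theta$ on a subspace of dimension $O(r)$. Samples are then visited in increasing order of their distance from this subspace. The samples already visited are handled by solving the training problem. The others are far from the subspace, so flatness forces them to have a small total weight, and their effect has a short description.

*Proof.* Fix such a split, and choose $A\in\{S,S'\}$ with $\operatorname{rank}_{\gamma\lambda}(G_A)\le r$. We build a message together with the decoder it defines, and then count the possible messages. The first bit of the message says whether $A=S$.

Replace $J_j$ and $R$ by $J_j/\sqrt{\gamma n\lambda}$ and $R/\sqrt{\gamma n\lambda}$, and put $\theta=\hat\theta\sqrt{n\lambda/\gamma}$. In these units,
$$
N_j=\mathcal N_0(x_j)+\gamma J_j\theta,\qquad \theta=-\sum_{j\in S}J_j^Te_j,\qquad R^2\sum_{j\in S}p_j\le T,
$$
and $\operatorname{rank}_1\big(\sum_{j\in A}2p_jJ_j^TJ_j\big)\le r$. The function $f_j(t)=\gamma^{-1}c(y_j,\mathcal N_0(x_j)+\gamma t)$ is convex on $\mathbb R^K$, and $\nabla f_j(J_j\theta)=e_j$. Set
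$$
\kappa=\frac1{32},\qquad \eta=\frac{\kappa^2}{8(T+r)} .
$$

*Step 1: a subspace.* Apply Lemma A.1 with $t=1$ to the rows of the matrices $\sqrt{2p_j}J_j$, $j\in A$. It gives a subspace $U$ spanned by at most $2r$ Jacobian rows, which the message names. Let $Q$ be the projection onto $U^\perp$, let $V_j=J_jQ$, and let $\nu_j\le R$ be the largest norm of a row of $V_j$. The lemma also gives
$$
\sum_{j\in A}p_j\nu_j^2\le r. \tag{3}
$$

Write $\theta=u+w$ with $u\in U$ and $w=Q\theta$. We have $\|u\|\le\|\theta\|\le2R\sum_{j\in S}p_j\le2T/R$. The ball of this radius in $U$ has an $(\eta/R)$-net of size at most $(1+4T/\eta)^{2r}$. The message names a net point $\tilde u$ within $\eta/R$ of $u$.

Put $a_j=J_ju$ and $\tilde a_j=J_j\tilde u+2\eta y_j$. The extra term ensures that rounding never lowers a margin. Precisely,
$$
\|\tilde a_j-a_j\|_\infty\le3\eta,\qquad 0\le(y_j-b_k)^T(\tilde a_j-a_j)\le4\eta\quad\text{for all }k. \tag{4}
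$$

*Step 2: the ordering.* The decoder first visits the indices with $\nu_j=0$. For these it predicts $\mathcal N_0(x_j)+\gamma\tilde a_j$, which is accurate by (4). It then visits the nonempty *shells* $\{j:\sigma\le\nu_j<2\sigma\}$, where $\sigma$ ranges over the integer powers of $2$, in increasing order.

Fix a shell. Let $W=\{j:\nu_j\ge\sigma\}$ be the set of indices not yet visited, and define
$$
I=\begin{cases}S\setminus W&\text{if }A=S,\\ (S\setminus W)\cup W&\text{if }A=S'.\end{cases}
$$
In both cases the decoder knows $I$, and $I$ differs from $S$ exactly on $A\cap W$. Since $w=-\sum_{j\in S}V_j^Te_j$,
$$
g:=w+\sum_{j\in I}V_j^Te_j=\pm\sum_{j\in A\cap W}V_j^Te_j . \tag{5}
$$
Moreover, $\sigma\le R$ and (3) give
$$
\sigma^2\sum_{j\in I}p_j\le R^2\sum_{j\in S}p_j+\sum_{j\in A\cap W}p_j\nu_j^2\le T+r. \tag{6}
$$

*Step 3: a sparse description of $g$.* Let $\mathcal V$ consist of $0$ and all vectors $\pm v/\|v\|$, where $v$ is a nonzero row of some $V_j$. Then $|\mathcal V|\le4nK+1$. Put
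$$
s_\sigma=\frac{2\sigma}\kappa\sum_{j\in A\cap W}p_j\nu_j .
$$
By (5) and $\|e_j\|_1=2p_j$, we have $g\in(\kappa s_\sigma/\sigma)\operatorname{conv}\mathcal V$. The powers of $2$ that are at most $\nu_j$ sum to at most $2\nu_j$. Hence (3) gives
$$
\sum_\sigma s_\sigma\le4r/\kappa=128r. \tag{7}
$$

If $s_\sigma\le1$, put $m_\sigma=0$ and $\tilde g=0$. Otherwise put $m_\sigma=\lceil s_\sigma\rceil\le2s_\sigma$. In that case $g=(\kappa m_\sigma/\sigma)\,\mathbb Ev$ for a random $v\in\mathcal V$. Summing $m_\sigma$ independent copies of $\kappa v/\sigma$ approximates $g$ with mean squared error at most $m_\sigma\kappa^2/\sigma^2$. Let $\tilde g$ be a realization that does at least this well, and include its $m_\sigma$ terms in the message. In both cases,
$$
\sigma^2\|g-\tilde g\|^2\le(m_\sigma+1)\kappa^2. \tag{8}
$$

*Step 4: retraining.* The decoder computes
$$
\tilde w=\arg\min_{w'}\ \tfrac12\|w'\|^2+\sum_{j\in I}f_j(\tilde a_j+V_jw')-\tilde g^Tw' .
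$$
Put $\tilde e_j=\nabla f_j(\tilde a_j+V_j\tilde w)$ and $\Delta=w-\tilde w$. Optimality means $\tilde w+\sum_{j\in I}V_j^T\tilde e_j=\tilde g$. Subtracting this from (5) and multiplying by $\Delta$ gives
$$
\|\Delta\|^2=(g-\tilde g)^T\Delta-\sum_{j\in I}(e_j-\tilde e_j)^TV_j\Delta .
$$
Since $\nabla f_j$ is monotone, $(e_j-\tilde e_j)^T(a_j-\tilde a_j+V_j\Delta)\ge0$. Therefore
$$
-(e_j-\tilde e_j)^TV_j\Delta\le-e_j^T(\tilde a_j-a_j)+\tilde e_j^T(\tilde a_j-a_j)\le4\eta p_j .
$$
The last step uses (1) and (4). The term with $\tilde e_j$ is nonpositive because $\tilde e_j$ is also a nonnegative combination of the vectors $b_k-y_j$.

Now use $(g-\tilde g)^T\Delta\le\frac12\|g-\tilde g\|^2+\frac12\|\Delta\|^2$ together with (6) and (8). We obtain
$$
\sigma^2\|\Delta\|^2\le\sigma^2\|g-\tilde g\|^2+8\eta(T+r)\le(m_\sigma+2)\kappa^2 .
$$

*Step 5: corrections.* As long as some $v\in\mathcal V$ satisfies $v^T(w-\tilde w)>2\kappa/\sigma$, add $\kappa v/\sigma$ to $\tilde w$ and append $v$ to the message. Each update lowers $\sigma^2\|w-\tilde w\|^2$ by more than $3\kappa^2$. The number of updates is thus at most $\lfloor(m_\sigma+2)/3\rfloor\le m_\sigma$.

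When the updates stop, every $j$ in the shell satisfies
$$
\|V_j(w-\tilde w)\|_\infty\le2\sigma\cdot2\kappa/\sigma=1/8 .
$$
The decoder predicts $\tilde N_j=\mathcal N_0(x_j)+\gamma(\tilde a_j+V_j\tilde w)$. The error is at most $\gamma(3\eta+1/8)\le\gamma/4$.

*Step 6: counting.* By (7), Steps 3 and 5 use at most $2\sum_\sigma m_\sigma\le512r$ vectors in total. Each is specified by a shell, a step and an element of $\mathcal V$. The number of messages is therefore at most
$$
2\,(2nK+1)^{2r}\,(1+4T/\eta)^{2r}\,\big(4n(4nK+1)+1\big)^{512r}=e^{O(r\log(nKT))}.
$$
Every message determines an ordering, and its predictions are well defined for arbitrary values of the earlier bits. So every message defines a decoder. ∎

A prediction made before the membership of a sample is revealed cannot favor either half. The next proposition makes this precise. For $0<\delta<1$, put
$$
k_\gamma=(r_\gamma+1)\,\omega_\gamma+\log(1/\delta).
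$$

**Proposition 3.3.** *Fix $\gamma>0$, $\varepsilon\in(0,1]$, and a function $\psi(z,N,U)\in[0,1]$ of a sample, a logit vector and a subspace. With probability at least $1-\delta$ over the split, there are vectors $\tilde N_j$ with $\|\tilde N_j-N_j\|_\infty\le\gamma/4$ such that*
$$
\sum_{j\in A'}\psi(z_j,\tilde N_j,U)\le(1+\varepsilon)\sum_{j\in A}\psi(z_j,\tilde N_j,U)+O\Big(\frac{k_\gamma+\dim U\cdot\log(nK)}\varepsilon\Big).
$$
*This holds for both orderings $(A,A')$ of $S$ and $S'$, and for every subspace $U$ spanned by rows of $J_1,\dots,J_{2n}$.*

*Proof.* First let the membership bits be independent fair coins, and fix a decoder and a subspace. The score $\psi_j=\psi(z_j,\tilde N_j,U)$ is determined before bit $j$ is revealed. Let $X$ and $Y$ be the sums of the scores over $S$ and $S'$. Since $\cosh(t\psi_j)\le e^{t^2\psi_j/2}$, successive conditioning gives
$$
\mathbb E\exp\big(\pm t(Y-X)-\tfrac{t^2}2(X+Y)\big)\le1 .
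$$
Take $t=\varepsilon/2$. Except with probability $2e^{-x}$, we have $|Y-X|\le\frac\varepsilon4(X+Y)+2x/\varepsilon$. This implies $Y\le(1+\varepsilon)X+3x/\varepsilon$, and the same with $X$ and $Y$ exchanged.

Apply this for all $r\le nK$, all $T\in\{1,2,4,\dots\}$, all members of $\mathcal D_{r,T}$ and all $U$, with
$$
e^{x}=8\,nK\,T\,|\mathcal D_{r,T}|\,(4nK)^{\dim U}\,(2n+1)/\delta .
$$
There are at most $(2nK)^m$ such subspaces of dimension $m$, so the total failure probability is at most $\delta/(2n+1)$. The event $|S|=n$ has probability at least $1/(2n+1)$. Conditioning on it gives a uniform split and a failure probability of at most $\delta$.

On the remaining splits, apply Theorem 3.2 with the smallest admissible $r$ and $T$. ∎

## 4 Generalization of Flatness

### 4.1 The Upper Bound

One sample contributes at most about $Kh(R^2/n)$ to a flatness measure. Our main theorem says that the two halves differ by no more than a multiplicative factor and the contribution of about $k_1$ samples.

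**Theorem 4.1.** *Fix a concave flatness measure $h$. With probability at least $1-\delta$, for both orderings $(A,A')$ of $S$ and $S'$,*
$$
h(G_{A'})\lesssim K\log(nK)\,h(G_A)+K\,k_1\,h(R^2/n).
$$

*Proof.* We first treat $h_t(x)=\min\{x,t\}$ for a fixed $t>0$. Put $b=2Kh_t(R^2/n)$. Let $p(y,N)$ be the probability that the softmax of $N$ gives to the classes other than $y$, and let $Q_U$ be the projection onto $U^\perp$. Apply Proposition 3.3, conditionally on $z_1,\dots,z_{2n}$, with $\gamma=\varepsilon=1$ and
$$
\psi(z,N,U)=\frac1b\,h_t\Big(\frac2n\,p(y,N)\,Q_UJ(x)^TJ(x)Q_U\Big)\in[0,1].
$$

Apply Lemma A.1 to the rows of $\sqrt{2p_j/n}\,J_j$, $j\in A$. It gives a subspace $U$ spanned by Jacobian rows such that the matrices $X_j=\frac2np_jQ_UJ_j^TJ_jQ_U$ satisfy
$$
t\dim U+\sum_{j\in A}\operatorname{Tr}X_j\le2t\operatorname{rank}_t(G_A)\le2h_t(G_A). \tag{9}
$$

Changing each logit by at most $1/4$ changes $p(y,N)$ by a factor of at most $e^{1/2}<2$. Hence $b\,\psi(z_j,\tilde N_j,U)$ is within a factor $2$ of $h_t(X_j)$. By (2) and Proposition 3.3,
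$$
\begin{aligned}
h_t(G_{A'})&\le t\dim U+\sum_{j\in A'}h_t(X_j)\\
&\le t\dim U+8\sum_{j\in A}\operatorname{Tr}X_j+O\big(b\,k_1+b\dim U\cdot\log(nK)\big).
\end{aligned}
$$
Since $b\le2Kt$, inequality (9) gives the theorem for $h_t$.

For a general $h$, all eigenvalues involved lie in $[0,2R^2]$. On this interval $h=\int h_t\,d\mu(t)$, where $\mu$ is the measure on $(0,2R^2]$ with $\mu((s,2R^2])=h'_+(s)$ for $0<s<2R^2$.

Fix an ordering $(A,A')$, and let $c_0$ be the absolute constant obtained above. Define
$$
D_t=\frac{h_t(G_{A'})-c_0K\log(nK)\,h_t(G_A)}{c_0K\,h_t(R^2/n)}-(r_1+1)\omega_1 .
$$
The result for $h_t$ holds for every $\delta$, so $\Pr[D_t>x]\le e^{-x}$ for $x\ge0$. Hence $\mathbb Ee^{D_t/2}\le2$.

Let $\pi$ be the probability measure $d\pi(t)=h_t(R^2/n)\,d\mu(t)/h(R^2/n)$. Jensen's inequality gives $\mathbb E\exp(\frac12\int D_t\,d\pi)\le2$. So $\int D_t\,d\pi\le2\log(4/\delta)$ with probability at least $1-\delta/2$. This integral is the expression defining $D_t$ with $h$ in place of $h_t$. A union bound over the two orderings completes the proof. ∎

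To express the theorem as a ratio, define the *discrepancy*
$$
\operatorname{Disc}(h)=\max_{(A,A')}\ \frac{h(G_{A'})+h(\lambda)}{h(G_A)+h(\lambda)} .
$$
The added term is the contribution of a single eigenvalue equal to the weight decay.

**Corollary 4.2.** *Let $\rho(h)=\max\{1,h(R^2/n)/h(\lambda)\}$. With probability at least $1-\delta$,*
$$
\operatorname{Disc}(h)\lesssim K\big(\omega_1+\log(1/\delta)\big)\,\rho(h).
$$
*Moreover, with probability at least $1-\delta$, for both orderings,*
$$
\operatorname{rank}_\lambda(G_{A'})\lesssim K\,\omega_1\big(\operatorname{rank}_\lambda(G_A)+1\big)+K\log(1/\delta).
$$

*Proof.* Concavity and monotonicity give $h(x)\ge h(\lambda)\min\{1,x/\lambda\}$. Hence $r_1\le\operatorname{rank}_\lambda(G_A)\le h(G_A)/h(\lambda)$. Substitute this into Theorem 4.1 and use $\log(nK)\le\omega_1$. For the second claim, take $h(x)=x/(x+\lambda)\le1$ in the theorem. ∎

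### 4.2 A Matching Lower Bound

The factor $\rho(h)$ is unavoidable for every $h$, whether the soft rank is small or large.

**Proposition 4.3.** *Let $\lambda,R>0$, $\beta=R^2/(n\lambda)$ and $32\le r\le n$. There is a two-class problem in which, with probability at least $1/2$, we have $\operatorname{rank}_\lambda(G_S)\le2r$ and every concave flatness measure satisfies*
$$
h(G_S)\le2r\log(e+\beta)\,h(\lambda),\qquad h(G_{S'})\ge\frac r2\,h(R^2/n).
$$
*In particular, $\operatorname{Disc}(h)\ge\rho(h)/(6\log(e+\beta))$.*

*Proof.* Let $d=8n^2$ and $J(x)=\frac R{\sqrt2}(b_1-b_2)x^T$. With probability $r/n$, let $x$ be a uniform standard basis vector of $\mathbb R^d$, with a uniform label and $\mathcal N_0(x)=0$. Otherwise let $x=0$, $y=b_1$ and $\mathcal N_0(0)=2b_1$.

By Chebyshev's inequality and a union bound, the following holds with probability at least $1/2$. Each half contains between $r/2$ and $2r$ nonzero inputs, and all of these are distinct. The training problem then splits over the coordinates.

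By (1), each nonzero training input has margin $m=2\beta p$, where $p=1/(1+e^m)$. Convexity of the exponential gives $e^m-1\le m(1+e^m)/2=\beta$, so $m\le\log(1+\beta)$. This input contributes the eigenvalue $2pR^2/n=\lambda m$ to $G_S$, and $h(\lambda m)\le\log(e+\beta)h(\lambda)$.

Each nonzero held-out input has $p=1/2$ and contributes the eigenvalue $R^2/n$ to $G_{S'}$. The last claim follows from these bounds and $\operatorname{Disc}(h)\ge1$. ∎

Corollary 4.2 and Proposition 4.3 together give Table 1. In the same example, the spectral norms of $G_{S'}$ and $G_S$ differ by a factor of at least $\beta/\log(1+\beta)$.

This classification is consistent with the experiments of Shoham et al. They report Kendall correlations with the gap of $0.84$ and $0.82$ for the training soft rank and log-determinant. For the trace and the spectral norm they report $0.28$ and $0.08$.

**Remark 4.4.** The gradient covariance is needed for a two-sided result. In the example above, give each nonzero input the label $b_1$ and the offset $\mathcal N_0=\beta b_2$. The nonzero training inputs then have margin $0$, so the nonzero eigenvalues of $F_S$ equal $\beta\lambda/2$. Those of $F_{S'}$ are at most $2\beta e^{-\beta}\lambda$. The Fisher information alone does not register confident mistakes.

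## 5 Bounding the Test Error from Training Data

The *margin* of a sample is $\min_{b_k\ne y}(y-b_k)^T\mathcal N_{\hat\theta}(x)$. Let $\operatorname{Err}$ be the probability that a new sample has margin at most $0$. Let $\widehat{\operatorname{Err}}_\gamma$ be the fraction of training samples with margin at most $\gamma$.

**Theorem 5.1.** *Fix $\gamma,M>0$ and $\varepsilon\in(0,1]$, and let*
$$
\hat k=(\operatorname{rank}_{\gamma\lambda}(G_S)+1)\,\omega_\gamma+\log(1/\delta).
$$
*With probability at least $1-\delta$ over the training set,*
$$
\operatorname{Err}\le(1+\varepsilon)\,\widehat{\operatorname{Err}}_\gamma+O\Big(\frac{\hat k}{\varepsilon n}\Big),
$$
$$
\mathbb E_z\min\{c(y,\mathcal N_{\hat\theta}(x)),M\}\le(1+\varepsilon)\,e^\gamma\hat L+O\Big(\frac{M\hat k}{\varepsilon n}\Big).
$$

*Proof.* Changing each logit by at most $\gamma/4$ changes the margin by at most $\gamma/2$. It changes the cost by a factor of at most $e^{\gamma/2}$, because $\log(1+sx)\le s\log(1+x)$ for $s\ge1$.

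Apply Proposition 3.3 with $U=\{0\}$, with $\varepsilon/3$ and $\delta/4$ in place of $\varepsilon$ and $\delta$, and with each of the scores
$$
\mathbb 1\{\text{the margin of }N\text{ is at most }\gamma/2\},\qquad\min\{1,e^{\gamma/2}c(y,N)/M\}.
$$
Since $k_\gamma\le\hat k$, this gives both inequalities with the factor $1+\varepsilon/3$ and with averages over $S'$ on the left.

Now condition on the training set. Let $Y$ be a sum of $n$ i.i.d. variables in $[0,1]$. By Chebyshev's inequality, $Y\ge\mathbb EY-\sqrt{2\mathbb EY}$ with probability at least $1/2$. This implies $\mathbb EY\le(1+\varepsilon/3)Y+3/\varepsilon$. Since $(1+\varepsilon/3)^2\le1+\varepsilon$, each population inequality, with a larger constant, fails at most twice as often as its held-out version. ∎

To compare with known bounds, suppose that $\mathcal N_0=0$ and that all training margins exceed $\gamma$. Let $\Gamma=R^2\|\hat\theta\|^2/\gamma^2$ be the usual margin complexity. Multiplying the second identity in (1) by $\hat\theta$ gives $\lambda\|\hat\theta\|^2\ge\gamma\bar p$. Therefore
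$$
\operatorname{rank}_{\gamma\lambda}(G_S)\le\min\{d,\ 2(K-1)\Gamma\},\qquad\omega_\gamma\le\log\big(nK(1+\Gamma)\big).
$$

For two classes and $\Gamma\le n$, the optimal uniform margin bound has order $\Gamma\log(en/\Gamma)/n$ (Larsen and Schalburg, 2025). It is vacuous for larger $\Gamma$. Theorem 5.1 recovers it up to the argument of the logarithm. It also remains informative when both $\Gamma$ and $d$ are large powers of $n$, provided that the soft rank is small.

The linear dependence on the soft rank is optimal. In the example of Proposition 4.3 with $\beta\ge2$, we have $\widehat{\operatorname{Err}}_1=0$ and $\operatorname{Err}\ge r/(2n)$.

## 6 Where Flatness Stops Generalizing

### 6.1 The Exact Information Matrices with Three Classes

By Proposition 2.1, the matrix $F+C$ can replace $G$ when $K=2$. It can also do so for a last layer, at the price of a factor $K-1$. For general linearized networks it cannot.

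**Proposition 6.1.** *For large $n$ there is a three-class linearized problem with $\omega_1=O(\log n)$ in which, with probability $1-o(1)$,*
$$
\widehat{\operatorname{Err}}_1=0,\qquad\operatorname{rank}_\lambda(F_S+C_S)\le\frac2n,
$$
*while*
$$
\operatorname{Err}\ge1-\frac1{n^2},\qquad\operatorname{rank}_\lambda(F_{S'}+C_{S'})\ge\frac n2 .
$$

*Proof.* Let $\lambda=1/n$, and let $x$ be a uniform standard basis vector of $\mathbb R^{n^3}$. Let $y=b_1$ and
$$
\mathcal N_\theta(x)=\big(0,\ -2-x^T\theta/n,\ 1-n^2x^T\theta\big),
$$
up to a common shift. All $2n$ inputs are distinct with probability $1-o(1)$. Sample $i$ then contributes the eigenvalue $\lambda(\hat y_{i2}/n^2+n^4\hat y_{i3})$ to $F+C$.

For a training input, $t=x^T\hat\theta$ is the zero of the increasing function $t-\hat y_2/n-n^2\hat y_3$. At $t=1/(20n)$ this function is negative for large $n$, since there $\hat y_2\to1/(1+e^2)>1/20$. Hence $t>1/(20n)$. So the margin exceeds $1$, we have $\hat y_3\le e^{1-n/20}$, and the eigenvalue is at most $2\lambda/n^2$.

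An unseen input has logits $(0,-2,1)$. It is misclassified, and its eigenvalue is at least $\lambda n^4/2$. ∎

In this example, a weak force against the second class memorizes the sample against the third class as a side effect.

### 6.2 Networks That Are Not Linearized

Consider $f_\theta(x)=\sum_{j=1}^ma_j(w_j^Tx)_+$ with labels $y=\pm1$ and loss $\ell(s)=\log(1+e^{-s})$. The objective is
$$
L(\theta)=\frac1n\sum_{i\in S}\ell(y_if_\theta(x_i))+\frac\lambda2\|\theta\|^2 .
$$
Here $G_A=F_A+C_A=\frac1n\sum_{i\in A}p_i\nabla_\theta f(x_i)\nabla_\theta f(x_i)^T$. The derivative of the ReLU at zero may be given any fixed value in $[0,1]$.

**Theorem 6.2.** *Let $n$ be large, $m\ge3n$ and $\lambda=e^{-\log^3n}$. There is a distribution with $\|x\|\le1$ for which the following holds. For any rule that selects a global minimizer of $L$ from the training set, with probability $1-o(1)$,*
$$
\widehat{\operatorname{Err}}_1=0,\qquad\operatorname{rank}_\lambda(G_S)=O(\log n),
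$$
*while*
$$
\operatorname{Err}\ge\frac14,\qquad\operatorname{rank}_\lambda(G_{S'})\ge\frac n6 .
$$
*Moreover, $\omega_1=O(\log n)$ when $R$ is the largest Jacobian norm at the minimizer.*

The construction uses a few small inputs that force a large weight norm. They leave the network free to distribute this norm among many neurons, so it can memorize noise at no extra cost.

*Proof.* Put $\tau=\log^3n$, $\epsilon=n^{-2}$, $\bar t=\tau/\epsilon$ and $D=\lceil4\log_2n\rceil$. Take orthonormal vectors $u_-,u_0,u_1,\dots,u_D$ and $v_s$ for $s\in\{\pm1\}^D$.

With probability $1/2$, a sample is uniform over $2D+2$ *anchors*. These are $\epsilon u_-$ with label $-1$, and $\epsilon u_0,\pm\epsilon u_1,\dots,\pm\epsilon u_D$ with label $+1$. Otherwise the sample is a *noise point*
$$
x_s=\frac1{3D}\Big(\sum_{k=1}^Ds_ku_k-(2D-2)u_0+\frac{u_-}{10n}+v_s\Big),
$$
with $s$ uniform and an independent uniform label. Every classifier has $\operatorname{Err}\ge1/4$.

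Let $s^{(k)}$ be the sign vector whose only positive entry is the $k$th. With probability $1-o(1)$, three things hold:

- Every anchor $\alpha$ occurs $n_\alpha\ge1$ times in $S$.
- The sign vectors of all noise points in $S\cup S'$ are distinct up to sign.
- None of these vectors equals $\pm\mathbf 1$ or any $\pm s^{(k)}$.

We work on this event.

*Step 1: a lower bound on the objective.* For a nonnegative vector $t=(t_-,t_0,t_1^\pm,\dots,t_D^\pm)$ indexed by the anchors, write $t_k=t_k^++t_k^-$ and define
$$
V(t)=\sum_\alpha\frac{n_\alpha}n\,\ell(\epsilon t_\alpha)+\lambda\big(t_-+\|(t_0,t_1,\dots,t_D)\|\big).
$$
Given $\theta$, let $\epsilon t_\alpha$ be the sum of $|a_j|(w_j^Tx_\alpha)_+$ over the neurons for which $a_j$ has the sign of the label of $\alpha$. The margin of $\alpha$ is at most $\epsilon t_\alpha$.

The triangle inequality gives $\|(t_0,\dots,t_D)\|\le\sum_{a_j>0}a_j\|w_j\|$. Also, $\frac12\|\theta\|^2\ge\sum_j|a_j|\|w_j\|$. Hence
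$$
L(\theta)\ge\min V+L_{\rm noise}(\theta)+\lambda\sum_{a_j<0}|a_j|\big(\|w_j\|-(w_j^Tu_-)_+\big), \tag{10}
$$
where $L_{\rm noise}$ is the contribution of the noise points to the training loss.

From now on let $t$ minimize $V$. Comparison with $\bar t\,\mathbf 1$ gives $\min V\le\lambda n^3$. So $\ell(\epsilon t_\alpha)\le\lambda n^4$, and $\epsilon t_\alpha\ge\tau-\log(2n^4)$ for every $\alpha$.

At the largest coordinate $t_\alpha$, the partial derivative of the penalty is at least $\lambda/\sqrt{4D+1}$. Stationarity gives $\epsilon e^{-\epsilon t_\alpha}\ge\lambda/\sqrt{4D+1}$, so $\epsilon t_\alpha\le\tau$. Thus
$$
\Big(1-\frac1{4D}\Big)\bar t\le t_\alpha\le\bar t\qquad\text{for all anchors }\alpha. \tag{11}
$$

*Step 2: memorization at no cost.* Put $\mu_k=(t_k^+-t_k^-)/t_k$. By (11), $\sum_k|\mu_k|\le1/4$. Define a probability vector $\pi$ on $\{\pm1\}^D$ with mean $\mu$ by adding up the following masses:

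- For every positive noise point $x_s$ in $S$, put $1/(4n)$ on each of $s$ and $-s$.
- For every $k$ with $\mu_k\ne0$, put $|\mu_k|/2$ on each of $\operatorname{sign}(\mu_k)\mathbf 1$ and $\operatorname{sign}(\mu_k)s^{(k)}$.
- Split the remaining mass equally between $\mathbf 1$ and $-\mathbf 1$.

Let $w_s=t_0u_0+\sum_ks_kt_ku_k$, and consider the network
$$
f(x)=\sum_s\pi(s)\,(w_s^Tx)_+-t_-\,(u_-^Tx)_+ .
$$
It has at most $3n$ neurons, and its margin at anchor $\alpha$ is $\epsilon t_\alpha$. Rescale each neuron so that $|a_j|=\|w_j\|$. The anchor loss and the penalty then add up to exactly $\min V$.

By (11), $3D\,w_{s'}^Tx_s$ is within $\bar t$ of $2\bar t(s^Ts'-D+1)$. It is therefore at least $\bar t$ if $s'=s$, and negative otherwise. Negative noise points in $S$ receive no mass from $\pi$. It follows that every noise point in $S$ has margin at least $\bar t/(60nD)\ge3\tau$. Hence $\min L\le\min V+\lambda^3$.

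*Step 3: the training set.* Let $\hat\theta$ be any global minimizer. By (10), $L_{\rm noise}(\hat\theta)\le\lambda^3$. Also $L(\hat\theta)\le2\lambda n^3$. So all training margins exceed $1$, $\bar p\le2\lambda n^3$, and $\|\nabla_\theta f(x)\|^2\le\|\hat\theta\|^2\le4n^3$. This gives $\omega_1=O(\log n)$.

The anchors contribute a matrix of rank at most $2D+2$ to $G_S$. The noise points contribute a matrix of trace at most $4n^3\lambda^3\le\lambda$. By (2), $\operatorname{rank}_\lambda(G_S)\le2D+3$.

*Step 4: the held-out set.* Call a neuron *aligned* if $a_j<0$ and $w_j^Tu_->(1-n^{-4})\|w_j\|$. By (10), the other neurons with $a_j<0$ satisfy $\sum|a_j|\|w_j\|\le n^4\lambda^2\le1$. The margin at $\epsilon u_-$ forces $\sum_{a_j<0}|a_j|\|w_j\|\ge n^2$. At a global minimizer $|a_j|=\|w_j\|$, so the aligned neurons satisfy $\sum a_j^2\ge1$.

An aligned neuron is active on every noise point, because $u_-^Tx_s=1/(30nD)>\sqrt2\,n^{-2}$. Let $q_s$ be the unit vector in parameter space that moves each aligned $w_j$ in proportion to $a_jv_s$. The vectors $q_s$ are orthonormal. We have $q_s^T\nabla_\theta f(x_s)\ge1/(3D)$, and $q_s$ is orthogonal to the gradient at every other input.

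The held-out labels are independent of $\hat\theta$. So with probability $1-o(1)$, at least $n/5$ noise points in $S'$ have $p_i\ge1/2$. By interlacing, $G_{S'}$ then has at least $n/5$ eigenvalues that are at least $1/(18D^2n)\gg\lambda$. ∎

## 7 Conclusion

We asked whether flatness measured on the training set says anything about flatness on new data. For linearized softmax networks with weight decay, the answer is governed by the ratio $h(R^2/n)/h(\lambda)$. The soft rank and the log-determinant transfer in both directions up to logarithmic factors, while the trace and the spectral norm do not. This proves a form of the observation of Shoham et al., and gives a new reason to use the weight decay as the threshold. The same argument shows that the training soft rank bounds the test error, including under overfitting.

Our constants are large, so the bounds describe scaling and are not numerical estimates. We have not shown that the logarithmic factors or the factor $K$ are necessary. Theorem 6.2 rules out a distribution-free extension to networks that learn their features. It remains open which conditions on the data or on the training algorithm restore the result for them.

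## Appendix A: A Matrix Algebra Lemma

The following lemma is a consequence of a known identity for determinantal sampling (Deshpande et al., 2006; Dereziński et al., 2020). We include the short proof.

**Lemma A.1.** *Let $X=\sum_ia_ia_i^T$ be a finite sum and let $t>0$. There is a subspace $U$, spanned by some of the $a_i$, such that*
$$
\dim U+\frac1t\sum_i\operatorname{dist}(a_i,U)^2\le2\operatorname{rank}_t(X).
$$

*Proof.* By scaling, assume $t=1$. Let $B$ be the Gram matrix of the $a_i$, and let $B_D$ be its principal submatrix on an index set $D$. Draw $D$ with probability $\det B_D/\det(I+B)$, and let $U$ be the span of the $a_i$ with $i\in D$.

Differentiating $\sum_Ds^{|D|}\det B_D=\det(I+sB)$ at $s=1$ gives
$$
\mathbb E|D|=\operatorname{Tr}\big(B(I+B)^{-1}\big)=\operatorname{rank}_1(X).
$$
For $i\notin D$ we have $\det B_D\cdot\operatorname{dist}(a_i,U)^2=\det B_{D\cup\{i\}}$. Summing over $D$ and $i\notin D$ counts each set $D'$ exactly $|D'|$ times. Hence $\mathbb E\sum_i\operatorname{dist}(a_i,U)^2=\mathbb E|D|$.

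The left side of the claimed inequality thus has mean $2\operatorname{rank}_1(X)$, so some $D$ attains the bound. ∎
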